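# A RANK-ONE WEAK SECANT METHOD CONVERGES SUPERLINEARLY FROM ALMOST EVERY START ON SMOOTH STRONGLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1993 Dennis and Wolkowicz proposed the positive definite rank-one update

$$H_+=H+\frac{y^Ts-y^THy}{(y^THy)^2}\,Hyy^TH$$

as a preparation for a secant update. It enforces only the scalar equation $y^TH_+y=y^Ts$. This paper asks what happens when the secant update is omitted. The objective is assumed strongly convex, with a bounded continuous Hessian that is Lipschitz at the minimizer, and step lengths are chosen by Armijo backtracking from one. From every starting point and positive definite starting matrix, the iterates converge at least linearly and the matrices converge. From Lebesgue almost every starting pair, the matrices converge to the inverse Hessian at the minimizer and the iterates converge Q-superlinearly. No independence condition is placed on the steps. Two-dimensional examples show that exceptional starts exist, and that exact line searches make the convergence only linear on an open set of starts.

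**Key words.** weak secant condition, quasi-Newton methods, rank-one updates, shifting, space dilation, superlinear convergence

**AMS subject classifications.** 65K05, 90C53, 90C30

## 1. Introduction.

This paper concerns variable metric methods for

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2 .$$

Write $g$ and $G$ for the gradient and Hessian of $f$, and $x_*$ for the minimizer. Such a method keeps a symmetric positive definite (s.p.d.) matrix $H=B^{-1}$, takes a step $s=x_+-x=-\alpha Hg$, and revises $H$ using $y=g_+-g$. The standard revisions impose the $n$ secant equations $H_+y=s$.

Dennis and Wolkowicz [1] introduced least-change updates for *weak secant conditions*, such as the single equation

$$y^TH_+y=y^Ts. \tag{1.1}$$

In their notation $a=y^THy$, $b=y^Ts$, $c=s^TBs$, the *inverse weak Greenstadt update* is

$$H_+=H+\frac{b-a}{a^2}\,Hyy^TH. \tag{1.2}$$

It was meant as a mild substitute for sizing. The best method in their tests applies (1.2) and then the BFGS update, and Han and Liu [2], [3] analyzed the convergence of that combination. We ask whether its second half is needed. *Can (1.2) alone give superlinear convergence?*

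There is good reason to expect that it cannot. With unit steps, superlinear convergence requires $(B-G)s=o(|s|)$; see [4]. Condition (1.1) controls only one value of a quadratic form. An indefinite error matrix can therefore go undetected forever, and §6 gives an example in which it does.

Nevertheless, the answer is yes for almost every start. Suppose that $f$ is strongly convex, that $G$ is bounded, continuous, and Lipschitz at $x_*$, and that Armijo backtracking is used. We prove that, for almost every pair $(x_0,H_0)$, the convergence is Q-superlinear and, moreover,

$$H_k\to G(x_*)^{-1}.$$

We know of no earlier superlinear convergence theorem in general dimension for an update driven only by a weak secant residual along the method's own steps. The Barzilai–Borwein method [5] satisfies a weak secant condition with a scalar matrix and is R-superlinear on two-dimensional quadratics. Diagonal versions are studied in [6]. The updates of Ritter [7] and of Yuan and Byrd [8] violate the secant equation, but they are modifications of rank-two secant formulas.

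Hessian recovery is usually obtained from additional sampling or from an assumption on the steps. Leventhal and Lewis [9] use scalar curvature measurements along random directions. The greedy methods of [10] use Hessian information along selected directions. The theorem of Conn, Gould, and Toint [11] for the symmetric rank-one update assumes uniformly linearly independent steps. The BFGS and DFP matrices converge under standard assumptions, but not necessarily to the Hessian [12].

Formula (1.2) is also the space dilation of Shor's $r$-algorithm [13], with the coefficient chosen by (1.1). For a fixed coefficient, [14] proves linear convergence on two-dimensional quadratics.

In §2 we state the algorithm and some identities. In §3 we prove global linear convergence, using the function $\psi$ of Byrd and Nocedal [15]. In §4 we show that the matrices converge and that the iteration is either superlinear or asymptotically a zigzag. The zigzag resembles the one Akaike [16] found for steepest descent. The main theorem is in §5, where we show that every incorrect limiting matrix is reached only from a null set. The plan of combining local instability with pullback of null sets is borrowed from work on avoiding saddle points [17]. In §6 we use the quadratic of Powell [18] to show that "almost every" cannot be replaced by "every," and that backtracking cannot be replaced by exact line searches.

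## 2. Preliminaries.

We use $|\cdot|$ and $\|\cdot\|$ for the $\ell_2$ vector and matrix norms, and $\mathcal P$ for the set of s.p.d. matrices. Throughout, $f$ is twice continuously differentiable and

$$mI\le G(x)\le MI,\qquad \|G(x)-G(x_*)\|\le L|x-x_*|\qquad(x\in\mathbb R^n), \tag{2.1}$$

where $m>0$. In particular, $b>0$ whenever $s\ne0$.

ALGORITHM W. Fix $\mu\in(0,\frac12)$ and $\beta\in(0,1)$, and choose $x_0\in\mathbb R^n$ and $H_0\in\mathcal P$. At iteration $k$, stop if $g_k=0$. Otherwise let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ for which $s_k=-\alpha_kH_kg_k$ satisfies

$$f(x_k+s_k)\le f(x_k)+\mu g_k^Ts_k .$$

Set $x_{k+1}=x_k+s_k$ and compute $H_{k+1}$ from (1.2).

The algorithm is invariant under affine changes of variables. These preserve null sets of pairs $(x_0,H_0)$ and Q-superlinear convergence. We therefore assume that

$$x_*=0,\qquad f(x_*)=0,\qquad G(x_*)=I .$$

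Put

$$\tau=\frac ba,\qquad t=\tau-1,\qquad \ell=\frac{|y|^2}{b},$$

and let $\psi(B)=\operatorname{trace}B-\log\det B$ and $h(z)=z-1-\log z\ge0$.

PROPOSITION 2.1. *The update* (1.2) *has the following properties.*

(i) *$H_+$ is s.p.d., $H_+y=\tau Hy$, and $\det H_+=\tau\det H$.*

(ii) $B_+=B+(1/b-1/a)yy^T$.

(iii) $\psi(B_+)=\psi(B)+h(\ell)-h(\ell\tau)$.

(iv) *If $\alpha=1$, then $-H_+g_+=s-(1-t^2)Hy$.*

*Proof.* With the unit vector $w=H^{1/2}y/\sqrt a$ we have $H_+=H^{1/2}(I+tww^T)H^{1/2}$. This gives (i) and (ii). Hence $\psi(B_+)-\psi(B)=\ell(1-\tau)+\log\tau$, which is (iii). If $\alpha=1$, then $Hg_+=Hy-s$ and $y^THg_+=a-b=-ta$. Substitution in (1.2) gives (iv). □

## 3. Global convergence.

In this section and the next we assume that the algorithm does not stop. Constants may depend on the start, and $f_k=f(x_k)$.

THEOREM 3.1. *Under* (2.1), *every infinite run of Algorithm* W *has the following properties.*

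(i) *The sequences $H_k$ and $B_k$ are bounded.*

(ii) *$f_{k+1}\le\theta f_k$ for some $\theta<1$ and all $k$.*

(iii) $\sum t_k^2<\infty$.

(iv) *$\alpha_k=1$ for all large $k$.*

*Proof.* We have $y=\bar Gs$, where $\bar G$ is the average Hessian along the step. Thus $\ell=s^T\bar G^2s/s^T\bar Gs$ is a Rayleigh quotient of $\bar G$. By (2.1), $m\le\ell_k\le M$ and $\ell_k-1=O(\sqrt{f_k})$, so $h(\ell_k)\le C_0f_k$. Proposition 2.1(iii) gives

$$\psi(B_k)+\sum_{j<k}h(\ell_j\tau_j)\le S_k:=\psi(B_0)+C_0\sum_{j<k}f_j. \tag{3.1}$$

The sequence $S_k$ increases, and $S_k\le C_1k$ for $k\ge1$. Since $z-\log z\ge z/2$, we also have $\|B_k\|\le2S_k$.

If $\alpha<1$, then the step $s/\beta$ was rejected, and so

$$M|s|^2>2\beta(1-\mu)(-g^Ts)\ge\beta c/\alpha .$$

Using $b\ge m|s|^2$ and $b^2\le ac$, we obtain in all cases

$$\alpha_k\ge\min\{1,\ \beta m\tau_k/M\}. \tag{3.2}$$

The Armijo condition and $|g_k|^2\ge2mf_k$ give

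$$f_{k+1}\le\exp(-\mu m\alpha_k/S_k)\,f_k. \tag{3.3}$$

By (3.1), at least half of the indices $j\in[k,2k)$ satisfy $h(\ell_j\tau_j)\le4C_1$. For these, $\tau_j$ and hence $\alpha_j$ have a positive lower bound independent of $k$. Therefore, for some $\kappa>0$,

$$f_{2k}\le\exp(-\kappa k/S_{2k})\,f_k. \tag{3.4}$$

We use (3.4) twice. First, $S_{2k}\le2C_1k$ and the monotonicity of $f_k$ give $f_k=O(k^{-\gamma})$ for some $\gamma\in(0,1)$. Then $S_k=O(k^{1-\gamma})$, so (3.4) gives $f_{2k}\le\exp(-\kappa'k^\gamma)f_0$ with $\kappa'>0$. Thus $S_k$ is bounded.

Now (3.1) gives (i) and $\sum(\ell_k\tau_k-1)^2<\infty$. Since also $\sum(\ell_k-1)^2<\infty$, we have (iii). Then (3.2) and (3.3) give (ii).

Finally, let $d=-Hg$. Then $-g^Td/|d|^2=c/|s|^2\ge\tau b/|s|^2$, and the last quantity tends to one. Hence

$$f(x+d)-f(x)=g^Td+(\tfrac12+o(1))|d|^2\le(\tfrac12-o(1))\,g^Td,$$

which proves (iv). □

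## 4. Limits of the updates.

Square summability of $t_k$ does not by itself make $H_k$ converge. To go further, define

$$u_k=\frac{s_k}{|s_k|},\qquad r_k=\frac{|s_{k+1}|}{|s_k|},\qquad E_k=I-H_k,\qquad v_k=H_ku_k .$$

By Theorem 3.1, the quantities $|s_k|$, $|x_k|$, and $\sqrt{f_k}$ agree up to bounded factors. In particular, $r_k$ is bounded.

In this section $\varepsilon_k$ denotes an absolutely summable sequence of scalars, vectors, or matrices, which may change at each occurrence. For example, $t_k^2=\varepsilon_k$ and $y_k/|s_k|=u_k+\varepsilon_k$. Proposition 2.1(iv), the relation $a/b=1-t+O(t^2)$, and (1.2) give, respectively,

$$r_ku_{k+1}=E_ku_k+\varepsilon_k,\qquad v_k=u_k-r_ku_{k+1}+\varepsilon_k, \tag{4.1}$$

$$u_k^TE_ku_k=t_k+\varepsilon_k,\qquad r_ku_k^Tu_{k+1}=t_k+\varepsilon_k, \tag{4.2}$$

$$E_{k+1}=E_k-t_kv_kv_k^T+\varepsilon_k. \tag{4.3}$$

Our first lemma shows that $(r_k/\det H_k)^2$ increases, apart from a summable error.

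LEMMA 4.1. *The sequence $r_k/\det H_k$ converges, and the vectors*

$$w_k=r_{k+1}u_{k+2}-\tau_kr_ku_k$$

*are square summable.*

*Proof.* From (4.1)–(4.3),

$$E_{k+1}u_k=\tau_kr_ku_{k+1}-t_ku_k+\varepsilon_k .$$

By the symmetry of $E_{k+1}$,

$$r_kr_{k+1}u_k^Tu_{k+2}=r_k(E_{k+1}u_k)^Tu_{k+1}+\varepsilon_k=\tau_kr_k^2+\varepsilon_k .$$

Thus $|w_k|^2=r_{k+1}^2-\tau_k^2r_k^2+\varepsilon_k$. Since $\det H_{k+1}=\tau_k\det H_k$,

$$\Big(\frac{r_{k+1}}{\det H_{k+1}}\Big)^2-\Big(\frac{r_k}{\det H_k}\Big)^2=\frac{|w_k|^2}{(\det H_{k+1})^2}+\varepsilon_k .$$

The partial sums on the left are bounded, and both assertions follow. □

So either $r_k$ is bounded away from zero or $r_k\to0$. We treat these cases in turn.

LEMMA 4.2. *If $r_k$ is bounded away from zero, then $E_k$ converges to a matrix $E$, and $r_k\to\rho\in(0,1)$. Every limit point $u$ of $u_k$ satisfies*

$$E^2u=\rho^2u,\qquad u^TEu=0. \tag{4.4}$$

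*Proof.* Let $\eta_k$ denote any square summable sequence, so that the product of two such sequences is an $\varepsilon_k$. By Lemma 4.1 and (4.2), each of

$$t_k,\qquad r_{k+1}-r_k,\qquad u_{k+2}-u_k,\qquad u_k^Tu_{k+1},\qquad u_k^Tu_{k+3}$$

is an $\eta_k$. Theorem 3.1(ii) gives $r_k\cdots r_{k+N-1}\le C\theta^{N/2}$ for all $k$ and $N$. Since $r_{k+1}-r_k\to0$, it follows that $\limsup r_k\le\sqrt\theta<1$.

By (4.2), $r_ku_j^Tu_{j+1}=t_j+\varepsilon_k$ for $j=k,k+1,k+2$. By (4.1), for $j=k$ and $j=k+2$,

$$v_k^Tu_j=1+\eta_k,\qquad v_{k+1}^Tu_j=-r_k+\eta_k .$$

Using (4.3) twice, we find

$$\begin{aligned}
r_ku_k^Tu_{k+3}&=u_k^TE_{k+2}u_{k+2}+\varepsilon_k\\
&=(E_ku_k)^Tu_{k+2}-t_k-r_k^2t_{k+1}+\varepsilon_k\\
&=(1-r_k^2)t_{k+1}-t_k+\varepsilon_k .
\end{aligned}$$

Now expand $r_k(u_{k+2}-u_k)^T(u_{k+3}-u_{k+1})=\varepsilon_k$. The result is

$$t_{k+2}-p_kt_{k+1}+2t_k=\varepsilon_k,\qquad p_k=2-r_k^2. \tag{4.5}$$

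The homogeneous part of this recurrence is expanding. Indeed, for large $k$ we have $1\le p_k\le2$, so the forms $Q_k(X,Y)=2X^2-p_kXY+Y^2$ are uniformly positive definite. They satisfy

$$Q_k(Y,\,p_kY-2X)=2Q_k(X,Y).$$

Put $N_k=Q_k(t_k,t_{k+1})^{1/2}$. Since $p_{k+1}-p_k\to0$, equation (4.5) gives $N_{k+1}\ge\frac43N_k-|\varepsilon_k|$ for large $k$. As $N_k$ is bounded, summation gives $\sum N_k<\infty$.

Hence $\sum|t_k|<\infty$, and $E_k$ converges by (4.3). Lemma 4.1 then shows that $r_k$ converges. Finally, (4.4) follows from (4.1), (4.2), and $u_{k+2}-u_k\to0$. □

The other case is a counterpart of the theorem of Ge and Powell [12].

LEMMA 4.3. *If $r_k\to0$, then $E_k$ converges.*

*Proof.* Let $\bar E$ be a limit point of $E_k$ of largest rank. If $\bar E=0$, we are done. Otherwise let $5\delta$ be the least modulus of its nonzero eigenvalues. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-2\delta,2\delta]$ and equals one outside $(-3\delta,3\delta)$. Put

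$$P_k=\chi(E_k),\qquad F_k=E_k\chi(E_k),\qquad z_k=|P_ku_k|.$$

By (4.1), $z_k\le|E_ku_k|/(2\delta)\to0$. We use the standard fact that a Lipschitz function on $\mathbb R$ induces a Lipschitz function of symmetric matrices in the Frobenius norm.

Call $k$ *separated* if $E_k$ has no eigenvalue with modulus in $(\delta,4\delta)$. Then $P_k$ is an orthogonal projection commuting with $H_k$, and $|P_kv_k|\le Cz_k$. Set

$$\tilde E=E_k-t_k(I-P_k)v_kv_k^T(I-P_k).$$

This matrix agrees with $E_k$ on the range of $P_k$. For large $k$, its other eigenvalues lie in $[-2\delta,2\delta]$. Hence $\chi(\tilde E)=P_k$ and $\tilde E\chi(\tilde E)=F_k$. By (4.3), $\|E_{k+1}-\tilde E\|\le Cz_k+|\varepsilon_k|$. Thus, for large separated $k$,

$$\|P_{k+1}-P_k\|+\|F_{k+1}-F_k\|\le Cz_k+|\varepsilon_k|. \tag{4.6}$$

Applying $P_k$ to (4.1) now gives $4\delta z_k\le r_k(z_{k+1}+Cz_k)+|\varepsilon_k|$. Since $r_k\to0$, this implies $z_k\le\frac12z_{k+1}+|\varepsilon_k|$ for large separated $k$. If $k,\dots,l-1$ are all large and separated, summation and (4.6) yield

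$$\|F_l-F_k\|\le C\Big(z_l+\sum_{j\ge k}|\varepsilon_j|\Big). \tag{4.7}$$

The right side tends to zero as $k\to\infty$, uniformly in $l>k$.

Observe that a limit point $E'$ with $E'\chi(E')=\bar E$ must equal $\bar E$. It has $\operatorname{rank}\bar E$ eigenvalues of modulus at least $5\delta$, and its other eigenvalues vanish by maximality of the rank.

Choose separated indices $k_i\to\infty$ with $E_{k_i}\to\bar E$. Suppose that each is followed by a first nonseparated index $l_i$. Then $F_{l_i}\to\bar E$ by (4.7), so $E_{l_i}\to\bar E$ by the observation. This is impossible for nonseparated indices. Hence all large indices are separated. Now (4.7) gives $F_k\to\bar E$, and the observation gives $E_k\to\bar E$. □

THEOREM 4.1. *Under* (2.1), *on every infinite run of Algorithm* W, *$H_k$ converges to an s.p.d. matrix $H_\infty$. In the coordinates of* §2, *$|x_{k+1}|/|x_k|$ converges to some $\rho\in[0,1)$. If $\rho>0$, then every limit point of the step directions has the form*

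$$u=(e_++e_-)/\sqrt2, \tag{4.8}$$

*where $e_\pm$ are unit eigenvectors of $E=I-H_\infty$ with eigenvalues $\pm\rho$.*

*Proof.* The matrices converge by the three lemmas, and the limit is s.p.d. by Theorem 3.1(i). If $r_k\to0$, then $|x_{k+1}|/|x_k|\to0$. Otherwise (4.4) holds, and it is equivalent to (4.8). Each limit point $p$ of $x_k/|x_k|$ is then parallel to some $H_\infty^{-1}u$, so $|Ep|=\rho$. Since $x_{k+1}=E_kx_k+o(|x_k|)$, the ratio tends to $\rho$. □

## 5. Recovery of the Hessian.

We now show that almost no run has $H_\infty\ne I$. For fixed $\alpha>0$, let

$$\Phi_\alpha(x,H)=(x-\alpha Hg(x),\,H_+).$$

This is a $C^1$ map on $(\mathbb R^n\setminus\{0\})\times\mathcal P$. The first lemma allows us to disregard any finite number of iterations.

LEMMA 5.1. *The preimage of a null set under $\Phi_\alpha$ is null.*

*Proof.* By the inverse function theorem, it suffices to show that $D\Phi_\alpha$ is nonsingular almost everywhere. With $\phi=1/a-1/b$ we have the identities

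$$B=B_++\phi yy^T,\qquad Bs=-\alpha g,\qquad y^TH_+y=y^Ts .$$

Differentiate them along a nonzero vector $(\dot x,\dot H)$ in the kernel of $D\Phi_\alpha$. Then $\dot H_+=0$, $\dot s=-\dot x$, and $\dot y=-G\dot x$, where $G=G(x)$. We obtain

$$N\dot x=(b\dot\phi-\phi s^TG\dot x)\,y,\qquad w^T\dot x=0,$$

where

$$N=B+(\tau-1-\alpha)G,\qquad w=2\tau GHy-Gs-y .$$

If $\dot x=0$, then $\dot\phi=0$ and $\dot B=0$, which is excluded. So the bordered matrix $\begin{pmatrix}N&y\\w^T&0\end{pmatrix}$ is singular, that is,

$$\Delta:=w^T\operatorname{adj}(N)\,y=0 .$$

Fix $x\neq0$ and write $H=ss^T/c+K$, where $c=-\alpha g^Ts$. This gives smooth coordinates $(s,K)$ on $\mathcal P$. Here $s$ ranges over the half-space $g^Ts<0$, and $K$ ranges over the cone of positive semidefinite matrices with kernel $\operatorname{span}\{g\}$. The gradient map is a $C^1$ diffeomorphism and $n\ge2$, so $y$ is parallel to $g$ only for a null set of $s$.

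Fix any other $s$, fix $K$, and consider $H(\lambda)=ss^T/c+\lambda K$. For every real $\lambda\ne0$,

$$H(\lambda)^{-1}=\alpha^2gg^T/c+J/\lambda,\qquad a(\lambda)=b^2/c+\lambda y^TKy,$$

where $J$ is positive semidefinite with kernel $\operatorname{span}\{s\}$. Thus $\Delta$ is a rational function of $\lambda$. We show that it is not identically zero by taking two limits.

As $\lambda\to0$, we have $\tau Hy\to s$ and $\lambda N\to J$. Since $\operatorname{adj}J=\kappa ss^T$ with $\kappa>0$,

$$\lambda^{n-1}\Delta\to\kappa b\,(s^TGs-b). \tag{5.1}$$

Next, $a(\lambda)$ has a negative zero because $y^TKy>0$. As $\lambda$ approaches it, $|\tau|\to\infty$, while $H$ and $X=B-(1+\alpha)G$ remain bounded. Hence

$$N^{-1}=\tau^{-1}G^{-1}-\tau^{-2}G^{-1}XG^{-1}+O(|\tau|^{-3}).$$

Using $\tau a=b$ and $y^THXG^{-1}y=y^TG^{-1}y-(1+\alpha)a$, we get

$$\tau\Delta/\det N=\tau w^TN^{-1}y\to b-3y^TG^{-1}y. \tag{5.2}$$

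If both limits vanished, then $(s^TGs)(y^TG^{-1}y)=b^2/3$, contrary to the Cauchy–Schwarz inequality. So $\Delta$ has finitely many zeros on each ray $\{\lambda K:\lambda>0\}$. Fubini's theorem completes the proof. □

The next lemma deals with runs that converge superlinearly but have an incorrect limiting matrix.

LEMMA 5.2. *Let $\bar H\in\mathcal P$ and $\bar H\ne I$. For sufficiently small $\eta>0$, the pairs whose $\Phi_1$-orbits satisfy*

$$0<|x_k|\le\eta,\qquad |x_{k+1}|\le\eta|x_k|,\qquad\|H_k-\bar H\|\le\eta\qquad(k\ge0) \tag{5.3}$$

*form a null set.*

*Proof.* Let $P$ be the orthogonal projection on the range of $\bar E=I-\bar H$, and let $Q=I-P$. Let $\lambda$ be the least modulus of a nonzero eigenvalue of $\bar E$. Compare two orbits satisfying (5.3), writing $\delta x=x'-x$, and so on. All constants below are independent of $\eta$. We claim that the inequalities

$$|Q\,\delta x|\le|P\,\delta x|,\qquad \|\delta H\|\,|x|\le\sqrt\eta\,|\delta x| \tag{5.4}$$

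pass from one iteration to the next.

Under (5.4),

$$\delta x_+=\delta x-H'(g(x')-g(x))-\delta H\,g(x)=\bar E\,\delta x+O(\sqrt\eta)|\delta x| .$$

Since $|\bar E\,\delta x|\ge\lambda|\delta x|/\sqrt2$, for small $\eta$ we have

$$|P\,\delta x_+|\ge\tfrac12\lambda|\delta x|\ge|Q\,\delta x_+|. \tag{5.5}$$

This is the first half of the claim.

By (5.3), $|\delta x_+|\le\eta(2|x|+|\delta x|)$, so (5.5) gives $|\delta x|=O(\eta)|x|$. Consequently $s,y,s',y'$ all equal $-x+O(\eta)|x|$, while $\delta s$ and $\delta y$ are $O(|\delta x|)$. In this region (1.2) is a function of $(H,s/|x|,y/|x|)$ with uniformly bounded derivatives. Hence $\|\delta H_+\|=O(|\delta x|/|x|)$, and

$$\|\delta H_+\|\,|x_+|=O(\eta)|\delta x|\le\sqrt\eta\,|\delta x_+| .$$

The claim is proved.

If $H_0'=H_0$ and $\delta x_0$ lies in the range of $P$, then (5.4) holds initially. It follows that

$$(\lambda/2)^k|\delta x_0|\le|\delta x_k|\le2\eta^{k+1}\qquad(k\ge0).$$

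For $\eta<\lambda/2$ this forces $\delta x_0=0$. The Borel set defined by (5.3) therefore meets each set $(x+\operatorname{range}P)\times\{H\}$ at most once. Since $P\ne0$, it is null. □

A zigzag may drift when $\pm\rho$ are multiple eigenvalues. We therefore need a form of the usual invariant cone argument that applies near a compact set of fixed points.

LEMMA 5.3. *Let $F$ be a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, let $Z$ be a compact set of fixed points, and let $\gamma>1$. Suppose that at each point of $Z$ the derivative has no eigenvalue of modulus $\gamma$ and at least one of greater modulus. Then, for small $\eta>0$, the set $\Lambda$ of points whose forward orbits stay at distance at most $\eta$ from $Z$ is null.*

*Proof.* For $z\in Z$, let $A=DF(z)$, let $P$ be its spectral projection for the eigenvalues of modulus greater than $\gamma$, and let $Q=I-P$. These depend continuously on $z$. By compactness and the Cauchy integral formula, there is one integer $N$ such that

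$$|A^NP\xi|\ge4\gamma^N|P\xi|,\qquad |A^NQ\xi|\le\gamma^N|Q\xi|$$

for all $z\in Z$ and all $\xi$. Replacing $F,\gamma$ by $F^N,\gamma^N$, we may take $N=1$.

Choose a small $\epsilon>0$. Then choose $\delta>0$ so that $\|DF(z)-DF(\hat z)\|\le\epsilon$ whenever $\hat z\in Z$ and $|z-\hat z|\le2\delta$. Finally take $\eta$ much smaller than $\delta$. Constants below depend only on $F$ and $Z$.

An orbit $z_k$ in $\Lambda$ moves by $O(\eta)$ at each step. Choose $\hat z_k\in Z$ within $\eta$ of $z_k$, and let $A_k,P_k,Q_k$ be the matrices at $\hat z_k$. For small $\eta$, $\|P_{k+1}-P_k\|\le\epsilon$. Let $z_k+\xi_k$ be another orbit in $\Lambda$, and suppose that

$$0<|\xi_k|\le\delta,\qquad |Q_k\xi_k|\le|P_k\xi_k|. \tag{5.6}$$

Then $\xi_{k+1}=A_k\xi_k+O(\epsilon)|P_k\xi_k|$, so

$$|P_{k+1}\xi_{k+1}|\ge3\gamma|P_k\xi_k|,\qquad |Q_{k+1}\xi_{k+1}|\le2\gamma|P_k\xi_k|. \tag{5.7}$$

On the other hand, $\xi_{k+1}=\xi_k+O(\eta)$, so $|P_{k+1}\xi_{k+1}|\le2|P_k\xi_k|+O(\eta)$. Comparison with (5.7) gives $|P_k\xi_k|=O(\eta)$, and hence $|\xi_{k+1}|=O(\eta)\le\delta$.

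Thus (5.6) persists, and (5.7) makes $\xi_k$ unbounded, a contradiction. So at each of its points, the closed set $\Lambda$ misses a truncated cone with nonempty interior and vertex at that point. It has no Lebesgue density points and is therefore null. □

To apply this lemma, we separate the size of $x$ from its direction by writing $x=\sigma^2p$. Define

$$\hat g(\sigma,p)=\sigma^{-2}g(\sigma^2p)\quad(\sigma\neq0),\qquad \hat g(0,p)=p .$$

This function is $C^1$. Indeed, $\partial_p\hat g=G(\sigma^2p)$, and (2.1) gives, locally uniformly in $p$,

$$\hat g-p=O(\sigma^2),\qquad\partial_\sigma\hat g=\frac2\sigma\big(G(\sigma^2p)p-\hat g\big)=O(|\sigma|).$$

Put $\hat s=-H\hat g(\sigma,p)$, $\hat p=p+\hat s$, and $\hat y=\hat g(\sigma,\hat p)-\hat g(\sigma,p)$. With $H_+$ computed from $\hat s$ and $\hat y$, let

$$T(\sigma,p,H)=\big(\sigma|\hat p|^{1/2},\ \hat p/|\hat p|,\ H_+\big).$$

The map $T$ is $C^1$ wherever $p\ne0$ and $\hat p\ne0$. It represents $\Phi_1$ under the lift

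$$(x,H)\mapsto(|x|^{1/2},\,x/|x|,\,H).$$

On the invariant hyperplane $\sigma=0$, it is the normalized iteration for $f=\frac12|x|^2$.

Suppose that $0<\rho<1$ and that $E=I-H$ has eigenvalues $\pm\rho$. Let $Z(H,\rho)$ be the compact set of points $(0,p,H)$ such that $|p|=1$ and $u=-Hp/|Hp|$ satisfies (4.4). At these points $a=b$, so $T(0,p,H)=(0,Ep/\rho,H)$. The image again lies in $Z(H,\rho)$, and every point of the set is fixed by $T^2$.

LEMMA 5.4. *The derivative of $T^2$ has the same spectrum at all points of $Z(H,\rho)$, and this spectrum contains an eigenvalue of modulus $2$.*

*Proof.* The spectrum consists of the multiplier $\rho$ of $\sigma$ and the spectrum of the restriction to $\sigma=0$. On that hyperplane, $T$ commutes with $(p,H)\mapsto(Up,UHU^T)$ for orthogonal $U$. By (4.8), the matrices $U$ commuting with $H$ act transitively on $Z(H,\rho)$. This proves the first assertion.

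For the second, let $V=\operatorname{span}\{e_+,e_-\}$. Restrict $T$ to the invariant submanifold on which $\sigma=0$, $p$ is a unit vector in $V$, and only the block of $H$ on $V$ varies. In an orthonormal basis $u,u^\perp$ of $V$, write

$$E|_V=\begin{pmatrix}q_1&r\\r&q_2\end{pmatrix},\qquad r>0 .$$

At the given point and at its image, $q=(q_1,q_2)^T=0$ and $r=\rho$. Up to errors $O(|q|^2)$, we have $t=q_1$, and Proposition 2.1(iv) and (1.2) give

$$u_+=u^\perp+\frac{q_1}{r}u,\qquad E_+=E-q_1(u-ru^\perp)(u-ru^\perp)^T .$$

To the same accuracy, $u_+^TE_+u_+=(2-r^2)q_1+q_2$ and $\operatorname{trace}(E_+|_V)=q_2-r^2q_1$. The linearization of $T$ therefore acts on $q$, at both points, by

$$R=\begin{pmatrix}2-\rho^2&1\\-2&0\end{pmatrix}.$$

The differential of $q$ has rank two, as we see by varying $H$ with $u$ fixed. So the eigenvalues of $R^2$ are eigenvalues of $D(T^2)$. Since $\det R=2$ and $1<\operatorname{trace}R<2$, the eigenvalues of $R$ are nonreal and have modulus $\sqrt2$. □

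We can now prove the main result.

THEOREM 5.1. *Let $n\ge2$, and let $f\in C^2(\mathbb R^n)$ satisfy* (2.1). *For Lebesgue almost every $(x_0,H_0)\in\mathbb R^n\times\mathcal P$, Algorithm* W *generates an infinite sequence with*

$$\lim_{k\to\infty}H_k=G(x_*)^{-1},\qquad \lim_{k\to\infty}\frac{|x_{k+1}-x_*|}{|x_k-x_*|}=0 .$$

*Proof.* There are only countably many finite sequences of step lengths. By Lemma 5.1, the starts whose runs ever meet a given null set therefore form a null set. Applying this to $\{0\}\times\mathcal P$ disposes of the runs that stop. For the others, let $H_\infty$ and $\rho$ be given by Theorem 4.1.

Suppose first that $\rho=0$ and $H_\infty\ne I$. Countably many of the open balls $\|H-\bar H\|<\eta$ supplied by Lemma 5.2 cover $\mathcal P\setminus\{I\}$. A tail of the run satisfies (5.3) for one of them. So the run meets one of countably many fixed null sets.

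Suppose next that $\rho>0$. For rational $\gamma>1$, let $Z_\gamma$ be the set of fixed points of $T^2$ that satisfy the spectral hypothesis of Lemma 5.3. It is relatively open in the fixed point set, and hence locally compact. There are therefore compact sets $Z_{\gamma,1},Z_{\gamma,2},\dots\subset Z_\gamma$ such that each compact subset of $Z_\gamma$ lies in one of them. By Lemma 5.4, $Z(H_\infty,\rho)$ lies in some $Z_{\gamma,i}$. By Theorem 4.1, the lifted run approaches this set.

Let $\eta$ and $\Lambda$ be given by Lemma 5.3 for $Z_{\gamma,i}$. The run meets the set $\mathcal N_{\gamma,i}$ of pairs $(x,H)$ whose lifts $(\sigma,p,H)$ have $T^2$-orbits within $\eta/2$ of $Z_{\gamma,i}$. This set is null. Indeed, for $\lambda>0$,

$$T(\sigma/\sqrt\lambda,\,\lambda p,\,H)=T(\sigma,p,H).$$

So the diffeomorphism $(x,H,\lambda)\mapsto(\sigma/\sqrt\lambda,\lambda p,H)$ maps the product of $\mathcal N_{\gamma,i}$ and a small interval about $1$ into the null set $\Lambda$. Again the run meets one of countably many fixed null sets.

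Thus $\rho=0$ and $H_\infty=I$ for almost every start. □

## 6. Concluding remarks and examples.

We have shown that, under (2.1) and with backtracking, the weak update (1.2) gives superlinear convergence from almost every start without any secant update. We close with two results that mark the limits of this statement. Both use the function studied in [18] and [1],

$$f(x)=\tfrac12|x|^2,\qquad x\in\mathbb R^2. \tag{6.1}$$

PROPOSITION 6.1. *Let $0<\rho<1$ and $H_0=\operatorname{diag}(1-\rho,1+\rho)$, and let $x_0$ be a nonzero multiple of $H_0^{-1}(1,1)^T$. Then Algorithm* W *applied to* (6.1) *gives $H_k=H_0$ and $|x_k|=\rho^k|x_0|$ for all $k$.*

*Proof.* Inductively, $x_k=\operatorname{diag}(\rho,-\rho)^kx_0$, and the unit step is parallel to $(1,(-1)^k)^T$. Since $y=s$, we have $a=b$, so $H$ does not change. The unit step is accepted because $c\ge b^2/a=b$ and $f(x+s)-f(x)=-c+b/2\le\frac12g^Ts$. □

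These starts can be arbitrarily close to $(x_*,G(x_*)^{-1})$. The same example applies to any update that leaves $H$ unchanged when it already satisfies (1.1). So, with this line search, an exceptional set is unavoidable for all such updates.

The instability in Lemma 5.4 comes from the unit step. With exact line searches, linear convergence can occur on an open set of starts.

PROPOSITION 6.2. *Apply* (1.2) *with exact line searches to* (6.1). *If $H_0$ is sufficiently close to $I$ and $x_0\neq0$ is not an eigenvector of $H_0$, then the iteration does not stop, and $|x_{k+1}|/|x_k|$ has a positive limit.*

*Proof.* After a step along the unit vector $u$, we have $x_+\perp u$ and $u^TH_+u=1$. In the basis $u,\,x_+/|x_+|$, write

$$H_+=\begin{pmatrix}1&w\\w&z\end{pmatrix},\qquad D=z-w^2,\qquad e=2w^2+z^2-z .$$

The next direction is parallel to $(w,z)^T$, so the next error ratio is $|w|/\sqrt{w^2+z^2}$. For that step,

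$$\nu:=\frac ab=1+\frac{ze}{w^2+z^2}.$$

By Proposition 2.1(i), and up to an irrelevant sign of $w$, the next parameters are

$$w_+=\frac{wD}{\nu(w^2+z^2)},\qquad D_+=\frac D\nu .$$

This is a smooth map near $(w,D)=(0,1)$. Since $D=w^2+z^2-e$, it multiplies each coordinate by $1+O(e)$.

In particular, it fixes the curve $e=0$. As $\partial e/\partial D=1$ at $(0,1)$, we can write $e_+=\varphi e$ with $\varphi$ continuous. If $w=0$, then $D_+=1$ and $e_+=0$, so $\varphi(0,1)=0$. Hence $|e_+|\le|e|/2$ near $(0,1)$.

An orbit starting sufficiently near this point therefore stays near it and has $\sum|e_k|<\infty$. So $D_k$ converges, and $w_k$ has a nonzero limit if its first value is nonzero. That value is $\pm u^TH_0u^\perp/u^TH_0u$ with $u$ parallel to $H_0x_0$, and it is nonzero by hypothesis. □

The table collects the results.

*Update* (1.2) *used alone.*

| Objective | Step length | Starts | Behavior |
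|---|---|---|---|
| (2.1) | backtracking | all | stops at $x_*$, or converges at least linearly with $H_k$ convergent |
| (2.1) | backtracking | almost all | Q-superlinear, with $H_k\to G(x_*)^{-1}$ |
| (6.1) | backtracking | those of Proposition 6.1 | linear, with any prescribed ratio in $(0,1)$ |
| (6.1) | exact | a nonempty open set | not superlinear |

Recovery of the Hessian also requires some restriction on $H_0$ itself. If $f=\frac12|x|^2$ and $H_0$ has a multiple eigenvalue $\lambda\ne1$, then there is a corresponding eigenvector $z$ orthogonal to $x_0$, and induction gives $H_kz=\lambda z$ throughout the run.

Our results are asymptotic. They give no explicit superlinear rate and no comparison of practical efficiency with BFGS. The direct weak Greenstadt update of [1] is not covered, since the argument of §3 depends on the form of $B_+$ in Proposition 2.1(ii).
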